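# Optimal memory for state-following approximate optimal control of systems with a smooth value function

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state-following (StaF) controller evaluates the system model only within a distance $r$ of the current state. This paper determines how many bits such a controller must retain between runs to be $\epsilon$-optimal from every initial state in the unit ball. The problems considered are $n$-dimensional control-affine regulation problems, $n\ge2$, whose value function is quadratically bounded and has $k+1\ge3$ bounded derivatives on the operating domain. In the worst case, a global critic needs $\Theta(\epsilon^{-n/2k})$ bits, whereas a StaF controller with a fixed small radius needs $\Theta(\epsilon^{-(n-1)/2k})$ bits. Thus state following removes exactly one dimension. The dependence on $r$ is also determined, up to a logarithmic factor when $n=2k+1$, and it disappears when $n>2k+1$. If runs can be stopped and reset, a memory of optimal order in $\epsilon$ can be learned in a number of runs that is independent of $\epsilon$. For average-cost problems on a torus with nondegenerate additive noise, $O(\log^n(1/\epsilon))$ bits suffice, and this order is optimal when there are at least $n$ inputs. The results concern storage, not running time.

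## I. Introduction

Adaptive dynamic programming (ADP) methods usually store an approximation of the value function on the whole operating domain [3], [4], and the size of this approximation grows rapidly with the state dimension. Kamalapurkar, Rosenfeld, and Dixon [1], [2] proposed a different use of the model. Since feedback depends only on the value gradient at the current state, their StaF method maintains a few weights that travel with the state and tunes them using Bellman errors (BEs) evaluated nearby. Ultimate boundedness is established in [1] under excitation and gain conditions. That paper also observes that the method forgets the regions it has left, and it closes by asking for a version with memory. A later design combines a StaF critic with a regional critic [5], but does not determine how much needs to be remembered.

Existing complexity results address other questions. Metric entropy gives the storage needed for a smooth function [6], or for a solution of a Hamilton-Jacobi equation [7], when no problem data can be consulted during decoding. Query bounds for dynamic programming allow the model to be evaluated anywhere [8], as do methods that integrate entire characteristics [9]. Rate-cost trade-offs count information about the state rather than about the model [10]. To the author's knowledge, the amount of storage that can be replaced by *local* model evaluation has not been determined.

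The contribution of this paper is to determine that amount. Let $a=(n-1)/2k$ and $\ell=\max\{r,\epsilon^{1/(2k+1)}\}$. For the class in Assumption 1, $r\le1/24$, and small $\epsilon$, the worst-case numbers of bits have the following orders (Theorem 3).

| Controller | Bits retained between runs |
|---|---|
| Global critic | $\epsilon^{-n/2k}$ |
| StaF, $n<2k+1$ | $\epsilon^{-a}\ell^{-(1-a)}$ |
| StaF, $n=2k+1$ | between $\epsilon^{-1}$ and $\epsilon^{-1}\log^2(1/\ell)$ |
| StaF, $n>2k+1$ | $\epsilon^{-a}$ |

The upper bounds are attained by an exponentially stabilizing controller with $n$ moving weights, which are refreshed from data stored on a hierarchy of hyperplanes. The lower bounds apply to every choice of kernels, update laws, and extrapolation points. They are exponential in $n$ even for a known single-input linear plant. Theorem 4 shows that, when resets are available, the memory can be learned without an excitation condition or an initial stabilizing policy. Theorem 5 shows that nondegenerate noise reduces the requirement to $O(\log^n(1/\epsilon))$ bits for average-cost problems on a torus.

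Several ingredients come from earlier work. Costate propagation is the classical method of characteristics. Storing values on the boundaries of regions is familiar from the decomposition of Markov decision processes [11], [12]. The exploration step in Section VI follows R-max [13]. Section VII uses the exponential approximability of local solutions of linear elliptic equations [14], [15], for which the sharp rate is established in [16] in the divergence-form case. The linear estimate needed here is derived by the Gram determinant argument of [17], [18] and is not claimed to be new. The new step in that section is its conversion into an entropy bound for the nonlinear Hamilton-Jacobi-Bellman (HJB) equation.

## II. Storage of Smooth Functions

The Euclidean norm and the induced operator norms are denoted by $|\cdot|$, gradients are column vectors, and $B_r(x)$ is an open ball, with $B_r=B_r(0)$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on the class parameters $n,m,k,\Lambda$ introduced below. The notation $A\asymp B$ means $cB\le A\le CB$.

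The following classical result is used to encode the value gradient.

**Theorem 1** ([6]). *Let $0<\delta\le A$. Every function of norm at most $A$ in $C^k([-1,1]^d)$ can be specified to uniform accuracy $\delta$ using at most $C(A/\delta)^{d/k}$ bits, where $C$ depends only on $d$ and $k$.*

## III. StaF Controllers With Memory for Online Approximate Optimal Control

### A. Problem Formulation

Consider the system and cost
$$\dot x=f(x)+g(x)u,\qquad J(x_0,u)=\int_0^\infty\big(Q(x)+|u|^2\big)\,dt,$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $x(0)=x_0$. A constant positive definite input weight can be absorbed into $g$. The triple $\mu=(f,g,Q)$ is called the *model*, and its Hamiltonian is
$$H(x,p)=p^Tf(x)-\tfrac14|g^T(x)p|^2+Q(x).$$
Fix integers $n\ge2$, $m\ge1$, $k\ge2$ and a constant $\Lambda\ge5$, and let $\chi=[-8\Lambda,8\Lambda]^n$.

**Assumption 1.** The functions $f,g,Q$ are $C^2$, $f(0)=0$, and the HJB equation $H(x,\nabla V(x))=0$ has a solution $V\in C^{k+1}(\mathbb R^n)$. For all $x$,
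$$\Lambda^{-1}|x|^2\le V(x)\le\Lambda|x|^2,\qquad Q(x)\ge\Lambda^{-1}|x|^2 .$$
On $\chi$, the norms of $g,Df,Dg,D^2f,D^2g,D^2Q$ and $D^2V,\dots,D^{k+1}V$ are at most $\Lambda$.

The class of all such models is denoted by $\mathcal M$. As is customary in ADP, the higher smoothness requirement is placed on the value function.

An *$(M,r)$-controller* assigns to each $\mu\in\mathcal M$ a word $\omega(\mu)\in\{0,1\}^M$ and, for each $|x_0|\le1$, a control signal with trajectory $x^\mu$. It must satisfy the following locality condition.

> If $\omega(\mu)=\omega(\mu')$ and $\mu=\mu'$ on $\bigcup_{0\le t\le T}B_r(x^\mu(t))$, then the controls assigned to $\mu$ and $\mu'$ from $x_0$ agree on $[0,T]$.

The controller is *$\epsilon$-optimal* if its cost exceeds the optimal cost by at most $\epsilon$, for all $\mu\in\mathcal M$ and $|x_0|\le1$. The smallest $M$ for which such a controller exists is denoted by $M(\epsilon,r)$.

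A *global critic* may use $f$ and $g$ everywhere, but does not evaluate $Q$ online. Formally, the locality condition is replaced by the requirement that models with the same word and the same $(f,g)$ receive the same controls. The corresponding smallest word length is denoted by $M_{\rm g}(\epsilon)$.

*Remark 1.* Only the information brought into a run is counted. During the run, an $(M,r)$-controller may use unlimited computation and any number of real-valued weights. For a fixed extrapolation signal, the method of [1] is of this type, with any model-dependent tuning encoded in the word.

### B. Exact Solution

Let $u^*=-\frac12g^T\nabla V$. Completing the square in the HJB equation gives, along every trajectory,
$$\frac{d}{dt}V(x)+Q(x)+|u|^2=|u-u^*(x)|^2. \tag{1}$$
If $J<\infty$, then $x(t)\to0$ along a sequence of times. Integration of (1) therefore yields
$$J(x_0,u)-V(x_0)=\int_0^\infty|u-u^*(x)|^2dt. \tag{2}$$
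Under the feedback $u^*$, (1) gives $\dot V\le-V/\Lambda^2$, so $|x(t)|\le\Lambda e^{-t/2\Lambda^2}|x_0|$. Hence $V$ is the optimal value function and $u^*$ is the optimal policy.

A *characteristic* is a solution of
$$\dot x=f(x)-\tfrac12g(x)g^T(x)p,\qquad \dot p=-\nabla_xH(x,p). \tag{3}$$
Its error is $e=p-\nabla V(x)$, and its relative error is $\eta=|e|/|x|$.

**Lemma 1.** *There are $T_0,\eta_0,c_1\in(0,1)$, depending only on the class parameters, with the following property. If $0<|x(s)|\le2\Lambda$ and $\eta(s)\le\eta_0$, then the characteristic exists for $|t-s|\le T_0$, and on that interval*
$$c_1|t-s|\le\frac{|x(t)-x(s)|}{|x(s)|}\le\frac{|t-s|}{4T_0}, \tag{4}$$
$$\eta(t)\le2\eta(s),\qquad \frac d{dt}V(x)\le-\frac{|x|^2}{2\Lambda}. \tag{5}$$

*Proof.* Differentiation of the HJB equation gives $\nabla_xH+D^2V\,\nabla_pH=0$ at $(x,\nabla V(x))$. Hence
$$\dot e=-\big[\nabla_xH(x,p)-\nabla_xH(x,\nabla V)\big]+\tfrac12D^2V\,gg^Te .$$
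As long as $|x-x(s)|\le|x(s)|/2$ and $|e|\le|x(s)|$, Assumption 1 gives $|\dot x|\le C_1|x(s)|$ and $|\dot e|\le C_1|e|$ for some $C_1\ge1$.

Let $T_0=1/(4C_1)$ and $\eta_0=(2\Lambda^3)^{-1/2}$. Both conditions then persist for $|t-s|\le T_0$, the upper bound in (4) holds, and $\eta(t)\le\frac43\exp(1/4)\,\eta(s)\le2\eta(s)$. By (1),
$$\dot V\le-|x|^2/\Lambda+\Lambda^2|e|^2/4\le-|x|^2/(2\Lambda).$$
Consequently, $|V(x(t))-V(x(s))|\ge c|t-s||x(s)|^2$. The left side is at most $2\Lambda|x(s)||x(t)-x(s)|$, which gives the lower bound in (4). ∎

### C. Value Function Approximation

Lemma 1 indicates that an accurate gradient can be carried along the trajectory for a limited time. It is therefore enough to store the gradient on sets that trajectories cross frequently.

Let $\rho_j=8\Lambda2^{-j}$ and $\chi_j=[-\rho_j,\rho_j]^n$ for $j\ge0$. For $0<|x|\le2\Lambda$, let $j(x)$ be the index with $\rho_j/4<|x|\le\rho_j/2$. For $0<\tau\le T_0$, define
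$$S_j(\tau)=\Big\{y\in\chi_j:\ \text{some coordinate of }y\text{ lies in }\tfrac{c_1\tau\rho_j}{4\sqrt n}\mathbb Z\Big\}.$$
By (4), a characteristic satisfying the hypotheses of Lemma 1 stays in $\chi_{j(x(s))}$ during $[s,s+\tau]$, and one of its coordinates changes by more than the grid spacing. Thus
$$x([s,s+\tau))\cap S_{j(x(s))}(\tau)\ne\emptyset. \tag{6}$$

**Lemma 2.** *Let $0<\tau\le T_0$ and $0<\delta\le1/2$. At most $C\tau^{-1}\delta^{-(n-1)/k}$ bits specify $\nabla V$ to accuracy $\delta\rho_j$ on $S_j(\tau)$, simultaneously for all $j\ge0$. The same accuracy on all the full cubes $\chi_j$ requires at most $C\delta^{-n/k}$ bits.*

These two descriptions are called the *$(\tau,\delta)$-table* and the *full $\delta$-table*.

*Proof.* Let $A=D^2V(0)$ and
$$q_j(y)=\rho_j^{-2}\big(\nabla V(\rho_jy)-\rho_jAy\big),\qquad y\in[-1,1]^n.$$
The function $q_j$ and its first derivative vanish at zero, and $D^iq_j(y)=\rho_j^{i-2}D^{i+1}V(\rho_jy)$ for $2\le i\le k$. Hence $\|q_j\|_{C^k}\le C_2$ for all $j$.

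Store $A$ to accuracy $\delta/(2\sqrt n)$, using $C\log(1/\delta)$ bits. It remains to specify $q_j$ to accuracy $\delta/(2\rho_j)$. If $\rho_j\le\delta/(2C_2)$, the zero function suffices. Otherwise, apply Theorem 1 on each of the at most $C/\tau$ slices of dimension $n-1$ that form $S_j(\tau)$. The cost is $C\tau^{-1}(\rho_j/\delta)^{(n-1)/k}$ bits, and these costs form a geometric series in $j$. For the full table, apply Theorem 1 in dimension $n$. ∎

### D. Weight Update Law

The critic is the affine function $y\mapsto p^T(y-x(t))$, with $n$ weights $p$. Its BE at $y$ is $H(y,p)$. The controller and the update law are
$$u=-\tfrac12g^T(x)p,\qquad\dot p=-\nabla_xH(x,p). \tag{7}$$
Thus the weights are driven by the spatial gradient of the BE at the current state, and the closed loop is (3). The weights are also reset from memory. Dense but inaccurate tables are used at the start of a run, and sparse but accurate tables are used later.

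Recall that $a=(n-1)/2k$ and $\ell=\max\{r,\epsilon^{1/(2k+1)}\}$. Let $L$ be the smallest integer with $2^{-L}\le\ell$. For $0\le i\le L$, set
$$s_i=2^{i-L},\qquad\tau_i=T_0s_i,\qquad\delta_i^2=\frac{\theta\epsilon}{Z}s_i^{-1-\gamma},$$
where $\gamma=\frac{1-a}{1+a}$, $Z=\sum_{i=0}^Ls_i^{-\gamma}$, and $\theta>0$ is a small constant selected below. For $i>L$, set $\tau_i=\tau_L$ and $\delta_i=\delta_L$. Also set $\delta_{-1}^2=2\theta\epsilon/\ell$. Since $0<1+\gamma<2$,
$$\delta_0\le\delta_{-1}\le\sqrt{2\theta},\qquad\delta_i\le\delta_{i-1}\le2\delta_i\ \ (i\ge1),\qquad\sum_{i=0}^Ls_i\delta_i^2=\theta\epsilon. \tag{8}$$

*Memory.* The word consists of the $(\tau_i,\delta_i)$-tables for $0\le i\le L$. If $r<\ell$, it also contains the full $\delta_{-1}$-table.

*Initialization.* If $x_0=0$, then $u\equiv0$. Otherwise, let $j=j(x_0)$. If $r<\ell$, then $p(0)$ is read from the full table. If $r=\ell$, then $p(0)$ is selected, by any fixed rule, among the vectors whose characteristic from $x_0$ has the following two properties for some $t\in[0,\tau_0]$:

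1. Its state stays within distance $\ell|x_0|/4$ of $x_0$ on $[0,t]$.
2. At time $t$, its state lies in $S_j(\tau_0)$ and its costate is within $\delta_0\rho_j$ of the value in the $(\tau_0,\delta_0)$-table.

*Resets.* Let $t_0=0$ and $t_{i+1}=t_i+\tau_i$. At the first time in $[t_i,t_{i+1})$ at which the state belongs to $S_{j(x(t_i))}(\tau_i)$, the vector $p$ is replaced by the value in the $(\tau_i,\delta_i)$-table. At all other times (7) is used.

The model is evaluated only in $B_r(x_0)$ and, together with its first derivatives, at the current state. Hence the locality condition holds.

## IV. Stability Analysis

**Theorem 2.** *Let $0<r\le1/24$ and $0<\epsilon\le1/2$. For a sufficiently small $\theta$, depending only on the class parameters, the controller of Section III-D satisfies*
$$|x(t)|\le\Lambda e^{-t/4\Lambda^2}|x_0|,\qquad J(x_0,u)-V(x_0)\le\epsilon|x_0|^2 \tag{9}$$
*for all $\mu\in\mathcal M$ and $|x_0|\le1$. Its word length is at most $C\epsilon^{-a}\ell^{-(1-a)}$ if $a<1$, $C\epsilon^{-1}\log^2(1/\ell)$ if $a=1$, and $C\epsilon^{-a}$ if $a>1$.*

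*Proof.* Let $22\sqrt{2\theta}\le\eta_0$ and $x_0\ne0$.

Consider the initialization first. If $r<\ell$, then $\eta(0)\le4\delta_{-1}$. If $r=\ell$, then $\nabla V(x_0)$ has both required properties, by Lemma 1 and (6), so a selection is possible. The characteristic of any admissible selection reaches a point $z$ with $|z|\ge\frac34|x_0|$ at which $|e|\le2\delta_0\rho_j\le11\delta_0|z|$. Applying Lemma 1 backward in time gives $\eta(0)\le22\delta_0$. In both cases, $\eta(0)\le22\delta_{-1}$.

Suppose that $0<|x(t_i)|\le\Lambda$ and that $\eta\le22\delta_{i-1}$ on entering $[t_i,t_{i+1})$. By Lemma 1 and (6), a reset occurs in this interval, and $\eta\le44\delta_{i-1}$ before it. Immediately after the reset,
$$|e|\le\delta_i\rho_{j(x(t_i))}\le4\delta_i|x(t_i)|\le6\delta_i|x| .$$
A second application of Lemma 1 gives $\eta\le12\delta_i$ until $t_{i+1}$. Throughout the interval, the state is nonzero and
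$$\dot V\le-|x|^2/(2\Lambda)\le-V/(2\Lambda^2).$$
In particular, $|x|^2\le\Lambda V(x_0)\le\Lambda^2$. The induction continues for all $i$, and the first inequality in (9) follows.

On $[t_i,t_{i+1})$, the control error satisfies $|u-u^*(x)|\le C\delta_{i-1}|x|$. Using (2), (8), and exponential decay for the intervals with $i>L$,
$$J-V(x_0)\le C|x_0|^2\Big(s_0\delta_{-1}^2+\sum_{i=1}^Ls_i\delta_{i-1}^2+\delta_L^2\Big)\le C\theta\epsilon|x_0|^2 .$$
Decreasing $\theta$ gives the second inequality in (9).

Since $a(1+\gamma)=1-\gamma$, Lemma 2 bounds the total length of the hyperplane tables by
$$C\sum_{i=0}^Ls_i^{-1}\delta_i^{-2a}=C\Big(\frac Z{\theta\epsilon}\Big)^a\sum_{i=0}^Ls_i^{-\gamma}\le C\epsilon^{-a}Z^{1+a}.$$
Here $Z\asymp\ell^{-\gamma}$ if $a<1$, $Z=L+1$ if $a=1$, and $Z\asymp1$ if $a>1$. The full table is present only when $\epsilon=\ell^{2k+1}$. Its length is then at most $C\ell^{-n}=C\epsilon^{-a}\ell^{a-1}$, which is within the stated bound in all three cases. ∎

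*Remark 2.* If $n>2k+1$, the design with $r<\ell$ already uses $O(\epsilon^{-a})$ bits. That design needs only the model and its first derivatives at the current state. By the next theorem, BE extrapolation over a ball of radius up to $1/24$ cannot improve this order.

## V. Optimality of the Memory Size

**Theorem 3.** *There is $\epsilon_0>0$, depending only on the class parameters, such that for all $0<\epsilon\le\epsilon_0$ and $0<r\le1/24$,*
$$M_{\rm g}(\epsilon)\asymp\epsilon^{-n/2k},\qquad M(\epsilon,r)\asymp\begin{cases}\epsilon^{-a}\ell^{-(1-a)},&n<2k+1,\\ \epsilon^{-a},&n>2k+1.\end{cases}$$
*If $n=2k+1$, then $c\epsilon^{-1}\le M(\epsilon,r)\le C\epsilon^{-1}\log^2(1/\ell)$. Furthermore, there is $\epsilon_k>0$, depending only on $k$, such that in every dimension*
$$M(\epsilon,r)\ge\tfrac12\,12^{\,n-1}(\epsilon_k/\epsilon)^{a}\qquad\text{for }0<\epsilon\le\epsilon_k. \tag{10}$$

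*Proof.* The upper bounds on $M(\epsilon,r)$ are given by Theorem 2. For $M_{\rm g}$, store the full $\delta$-table with $\delta=c\sqrt\epsilon$. Select any model with that table, let $\hat V$ be its value function, and apply $u=-\frac12g^T\nabla\hat V$. Since $|\nabla\hat V-\nabla V|\le8\delta|x|$ for $|x|\le2\Lambda$, equations (1) and (2) give exponential decay and $\epsilon$-optimality. The lower bounds are proved in four steps.

*Step 1: A family of costs.* Consider the plant
$$\dot x_2=u,\qquad\dot x_i=-x_i\quad(i\ne2).$$
If $m>1$, the remaining columns of $g$ are zero. For any smooth $U$, direct substitution shows that $V=|x|^2+U$ solves the HJB equation with
$$Q=2|x|^2-x_2^2+x^T\nabla U+\tfrac14(\partial_2U)^2,\qquad u^*=-x_2-\tfrac12\partial_2U. \tag{11}$$

Let $y=(x_2,\dots,x_n)/x_1$. Fix a smooth function $\vartheta$, supported in $(-3,3)$ and equal to one on $[-2,2]$. For $z\in\mathbb R^{n-1}$, let $\varphi(z)=z_1\vartheta(4|z|^2)$. This function is supported in the unit ball and equals $z_1$ for $|z|^2\le1/2$.

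Let $0<h\le\lambda\le1/24$. Set $I=\lfloor1/(24\lambda)\rfloor\ge1/(48\lambda)$ and $\alpha_i=\frac14+(6i-3)\lambda$ for $1\le i\le I$. Let $z^1,\dots,z^{N'}$ be a maximal $2h$-separated subset of the unit ball of $\mathbb R^{n-1}$. Comparison of volumes gives $N'\ge(2h)^{-(n-1)}$. For each sign array $\sigma\in\{-1,1\}^{I\times N'}$, define
$$U_\sigma(x)=\beta h^{k+1}\sum_{i,j}\sigma_{ij}\,\vartheta\Big(\frac{x_1-\alpha_i}\lambda\Big)\varphi\Big(\frac{y-z^j}h\Big).$$

The summands have disjoint supports, contained in $\{\frac14\le x_1\le\frac12,\ |y|\le2\}$. The derivatives of $\varphi$, and those of $x\mapsto y$ on this set, have operator norms bounded independently of $n$. Since $h\le\lambda$,
$$\|U_\sigma\|_{C^{k+1}}\le C_k\beta,\qquad|\partial_2U_\sigma|\le C_k\beta h^k,$$
where $C_k$ depends only on $k$. For a small $\beta=\beta(k)$, every model defined by (11) therefore belongs to $\mathcal M$.

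In each slab $|x_1-\alpha_i|<2\lambda$, the function $U_\sigma$ depends only on $y$, so $x^T\nabla U_\sigma=0$. Moreover, $(\partial_2U_\sigma)^2$ does not depend on the signs. Hence *all the models coincide in these slabs*.

*Step 2: Nearly optimal trajectories.* For every control, $x_1(t)=x_1(0)e^{-t}$, $\dot y_1=(u+x_2)/x_1$, and the other components of $y$ are constant. Suppose that $\epsilon\le\beta^2h^{2k}$, and consider an $\epsilon$-optimal trajectory with $y(0)=z^j$ and $x_1(0)\in[\frac14,\frac12]$. It remains in $\{x_1\ge\frac14\}$ for less than one unit of time. During this time, (2) and (11) give
$$|y-z^j|\le4\big(\sqrt\epsilon+C_k\beta h^k\big)\le h/2,$$
provided $\beta(k)$ is small. Whenever this trajectory is in slab $i$, it follows that $\partial_2U_\sigma=\sigma_{ij}\beta h^k/x_1$ for every $\sigma$. Hence
$$|u^*_\sigma(x)-u^*_{\sigma'}(x)|\ge2\beta h^k\qquad\text{if }\sigma_{ij}\ne\sigma'_{ij}. \tag{12}$$
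On the other hand, suppose that $\epsilon$-optimal controls for $\sigma$ and $\sigma'$ from the same initial state agree on $[0,T]$. Then (2) gives
$$\int_0^T|u^*_\sigma(x)-u^*_{\sigma'}(x)|^2dt\le4\epsilon. \tag{13}$$

*Step 3: StaF controllers.* Select $\lambda$ such that
$$\max\big\{r,(2\epsilon/\beta^2)^{1/(2k+1)}\big\}\le\lambda\le1/24,$$
and define $h$ by $\beta^2\lambda h^{2k}=2\epsilon$. Then $h\le\lambda$.

Suppose that two arrays with $\sigma_{ij}\ne\sigma'_{ij}$ have the same word. Start at $x_0=\alpha_i(1,z^j)$, which lies in the unit ball. Until time $\lambda$, every ball evaluated by the controller lies in slab $i$, so the two controls agree. Equations (12) and (13) then give $8\epsilon=4\beta^2h^{2k}\lambda\le4\epsilon$, a contradiction. All the arrays therefore have different words, and
$$M(\epsilon,r)\ge IN'\ge\frac1{48\lambda}\Big(\frac{\beta^2\lambda}{2^{2k+1}\epsilon}\Big)^a .$$
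The smallest admissible $\lambda$ is comparable to $\ell$ and gives the lower bound for $a<1$. The choice $\lambda=1/24$ gives (10), with $\epsilon_k=\beta^2/(2\cdot24^{2k+1})$, and hence the lower bound for $a\ge1$.

*Step 4: Global critics.* Let $\lambda=h$ and $\beta^2h^{2k}=24\epsilon$. Two arrays with the same word produce the same trajectory from $\frac12(1,z^j)$. This trajectory spends at least $8h$ units of time in each slab. By (12) and (13), the number of indices $i$ with $\sigma_{ij}\neq\sigma'_{ij}$ is at most
$$\frac{4\epsilon}{32\beta^2h^{2k+1}}=\frac1{192h}\le\frac I4 .$$
With $N=IN'$, the arrays that share a word thus lie in a Hamming ball of radius $N/4$. By Hoeffding's inequality, such a ball contains at most $e^{-N/8}2^N$ arrays. Hence $M_{\rm g}(\epsilon)\ge N/8\ge ch^{-n}\ge c\epsilon^{-n/2k}$. ∎

## VI. Online Learning of the Memory

The word has so far been supplied in advance. Consider now successive runs on one unknown model $\mu\in\mathcal M$, from arbitrary initial states in the unit ball. A *learner* is a deterministic rule that carries a word, initially independent of $\mu$. Within a run, its actions depend only on the word, the initial state, and the model within distance $r$ of the states visited in that run. It may stop the run and rewrite the word using the same information, after which the plant is reset. A stopped run is called a *learning run*. Only the word survives between runs.

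**Lemma 3.** *Let $x^*$ be the optimal trajectory of $\mu\in\mathcal M$ from $x_0$, where $|x_0|\le1$. Suppose that $\hat\mu\in\mathcal M$ agrees with $\mu$ on the $\varrho$-neighborhood of $x^*([0,\infty))$ for some $\varrho>0$. Then $x^*$ is also optimal for $\hat\mu$, and $\hat V(x_0)=V(x_0)$.*

*Proof.* The neighborhood contains $B_\varrho$. Optimal trajectories of either model that start in $B_{\varrho/\Lambda}$ stay in $B_\varrho$, where the models agree. Hence $V=\hat V$ on $B_{\varrho/\Lambda}$, which settles the case $x_0=0$.

For $x_0\ne0$, the curve $(x^*,\nabla V(x^*))$ is a characteristic of both models. Its error relative to $\hat V$ vanishes for large $t$. Repeated application of Lemma 1 backward in time shows that this error vanishes for all $t$. Thus $x^*$ is generated by the optimal policy of $\hat\mu$, with the same control and cost. ∎

**Theorem 4.** *Let $0<r\le1/24$ and $0<\epsilon\le1/2$. There is a learner with at most $r^{-C}\epsilon^{-a}$ bits such that, for every $\mu\in\mathcal M$ and every sequence of initial states:*

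1. *There are at most $r^{-C}$ learning runs. Each stays in $B_{2\Lambda}$ and has duration and cost at most $C\log(1/r)$.*
2. *Every other run is $\epsilon$-optimal and converges exponentially to the origin.*

*Conversely, suppose that for every model and every sequence of initial states, a learner has only finitely many runs that are stopped or fail to be $\epsilon$-optimal. Then it has at least $M(\epsilon,r)$ bits.*

*Proof.* Select $T_1\le C\log(1/r)$ such that $\Lambda e^{-T_1/4\Lambda^2}\le r/16$. Let $x^*$ be an optimal trajectory and $x$ another trajectory of the same model, both starting in the unit ball. If $\int_0^{T_1}|u-u^*(x)|^2dt\le1$, then (1) keeps $x$ in $B_{2\Lambda}$, where $f+gu^*$ has a uniformly bounded Lipschitz constant. By Gronwall's inequality, there is $\xi=r^C$ such that
$$|x(0)-x^*(0)|\le\xi,\quad\int_0^{T_1}|u-u^*(x)|^2dt\le\xi^2\quad\Longrightarrow\quad\sup_{[0,T_1]}|x-x^*|\le\frac r{16}. \tag{14}$$

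The memory has two parts, both initially empty.

- The closed ball of radius $2\Lambda$ is covered by at most $Cr^{-n}$ closed cubes of diameter $r/2$. Each cube has a *record*, which can hold $f,g,Q$ on that cube to uniform accuracy $\kappa$. By Theorem 1 for $C^1$ functions, $C\kappa^{-n}$ bits per record suffice.
- The unit ball is divided into at most $C\xi^{-n}$ cells of diameter at most $\xi$. Each cell has a *slot*, which can hold one word of the controller in Theorem 2, designed for radius $r/4$ and tolerance $\min\{\epsilon,\xi^2\}$.

*Runs from a cell with an empty slot.* Among the models in $\mathcal M$ consistent with the records, select $\tilde\mu$ whose value at $x_0$ is within $\kappa$ of the infimum. Since $\mu$ is consistent with the records, $\tilde V(x_0)\le V(x_0)+\kappa$. Apply the optimal control signal $\tilde u$ of $\tilde\mu$ in open loop on $[0,T]$, and denote the resulting trajectory by $x^e$. If the state meets an unrecorded cube, stop and fill its record. This is possible because the cube lies within distance $r$ of the state.

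Before the run is stopped, the two models differ by at most $2\kappa$ at $x^e(t)$, and $|\tilde u|\le C$. Gronwall's inequality keeps $x^e$ within $C\kappa e^{CT}$ of the optimal trajectory of $\tilde\mu$. In particular, $x^e$ stays in $B_{2\Lambda}$ when this quantity is less than one. If time $T$ is reached, then (1) gives
$$\int_0^T|\tilde u-u^*(x^e)|^2dt\le\tilde V(x_0)-V(x_0)+C\kappa e^{CT}+Ce^{-T/\Lambda^2}.$$
Select first $T=C\log(1/r)\ge T_1$, and then $\kappa=r^{C}$ with a sufficiently large exponent, so that the right side is at most $\xi^2$.

At time $T$, stop the run. Select any $\hat\mu\in\mathcal M$ that agrees with $\mu$ on the evaluated set $\Omega=\bigcup_{t\le T}B_r(x^e(t))$, and write its word into the slot.

*Runs from a cell with a filled slot.* Apply the control law of Theorem 2 with the stored word. Let $x_0'$ be the initial state, and let $x^*$ be the optimal trajectory of $\mu$ from $x_0'$. By (14), $|x^*-x^e|\le r/16$ on $[0,T_1]$, where $x^e$ is the run that filled the slot. Also, $|x^*(t)|\le r/16$ for $t\ge T_1$. Hence $\Omega$ contains the $r/2$-neighborhood of $x^*([0,\infty))$. By Lemma 3, $x^*$ is optimal for $\hat\mu$ and $\hat V(x_0')=V(x_0')$.

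Suppose first that the control law acts on $\hat\mu$. By (9) and (14), its trajectory stays within $r/16$ of $x^*$ until time $T_1$, and within $r/16$ of the origin afterwards. Every point it evaluates therefore lies in $\Omega$. It follows that the same law, acting on $\mu$, produces the same trajectory and cost. This cost is at most $\hat V(x_0')+\epsilon=V(x_0')+\epsilon$.

Each learning run fills a record or a slot, and there are at most $r^{-C}$ of these. The memory bound follows from Theorem 2.

For the converse, fix $\mu$. There must be a word from which every initial state produces an unstopped, $\epsilon$-optimal run. Otherwise, a failing initial state could be selected in every run. Taking this word as $\omega(\mu)$ defines an $\epsilon$-optimal $(M,r)$-controller. ∎

## VII. Systems With Process Noise

### A. Problem Formulation

Let the state evolve on the torus $\mathbb R^n/\mathbb Z^n$ according to
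$$dx=(f(x)+g(x)u)\,dt+\sqrt{2\nu}\,dW,$$
where $W$ is a standard Brownian motion in $\mathbb R^n$. In this section, $\nu>0$ and $0<r\le1/24$ are fixed, and constants may depend on them.

**Assumption 2.** The $C^1$ norms of $f,g,Q$ are at most $\Lambda$. There are a constant $\bar J$ and a function $V$ with $\|V\|_{C^2}\le\Lambda$ such that $\nu\Delta V+H(x,\nabla V)=\bar J$.

The constant $\bar J$ is the optimal average cost. For adapted square-integrable controls, Itô's formula gives
$$\mathbb E\Big[\int_0^T(Q+|u|^2)\,dt+V(x(T))\Big]-V(x_0)-\bar JT=\mathbb E\int_0^T|u-u^*(x)|^2dt. \tag{15}$$
The locality condition of Section III-A is imposed on almost every noise path. A controller is called $\epsilon$-optimal if (15) is at most $\epsilon T$ for every model satisfying Assumption 2, every $x_0$, and every $T\ge1$. Finite horizons are included because a controller with unlimited working memory could eventually observe the entire model. The smallest word length is denoted by $M_\nu(\epsilon,r)$.

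### B. Value Function Approximation

The maximum principle, interior estimates, and $W^{2,p}$ estimates used below are standard [19, Chs. 8 and 9].

**Lemma 4.** *There is $b_0=b_0(n)>0$ with the following property. Let $b$ be a measurable vector field with $|b|\le b_0$, let $\frac12\le R-2\eta<R\le1$, and let $0<\delta\le\frac12$. Define*
$$X=\{w\in W^{2,2n}(B_R):\Delta w+b^T\nabla w=0\}.$$
*Then $\{w\in X:|w|\le1\}$ can be divided into at most $\exp\big(C\eta^{1-n}\log^n\frac1{\eta\delta}\big)$ sets of diameter at most $\delta$ in $C^1(B_{R-2\eta})$.*

*Proof.* For $\frac12\le t\le R$, let $G_t(w)=\int_{S^{n-1}}w(tz)^2dz$ and $D_t=\int_{B_t}|\nabla w|^2$. Green's identity gives
$$\frac{d}{dt}G_t=2t^{1-n}\Big(D_t-\int_{B_t}w\,b^T\nabla w\Big).$$
Since $\int_{B_t}w^2\le C(D_t+G_t)$, the right side is at least $t^{1-n}(D_t-G_t)$ when $b_0$ is small. Let $\Pi_l$ denote projection onto the spherical harmonics of degree $l$. The harmonic extension minimizes the Dirichlet energy, so
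$$\frac{d}{dt}G_t(w)\ge\sum_{l\ge0}l\,\|\Pi_lw(t\,\cdot)\|^2-CG_t(w). \tag{16}$$

By the maximum principle, $G_R^{1/2}$ is a norm on $X$. Let $0<s\le\frac12$, and suppose that $G_{R-\eta}\ge s^2G_R$ on a subspace of dimension $N$. By (16), the Gram matrix $\Gamma_t$ of $G_t$ on this subspace is positive definite for $R-\eta\le t\le R$.

The spherical harmonics of degree at most $l$ span a space of dimension at most $C(l+1)^{n-1}$. Summing (16) over a $G_t$-orthonormal basis and using Ky Fan's minimum principle therefore gives
$$\frac d{dt}\log\det\Gamma_t\ge cN^{n/(n-1)}-CN.$$
The increase of $\log\det\Gamma_t$ over $[R-\eta,R]$ is at most $2N\log(1/s)$. Hence
$$N\le N_s:=C\big(\eta^{-1}\log(1/s)\big)^{n-1}.$$

By (16), restriction to the sphere of radius $R-\eta$ extends to a uniformly bounded operator from the completion of $(X,G_R^{1/2})$ into $L^2(S^{n-1})$. By the spectral theorem and the density of $X$, this operator is the sum of one with rank at most $N_s$ and one with norm at most $2s$. The set in the lemma can thus be divided into $(C/s)^{N_s}$ sets of $G_{R-\eta}^{1/2}$-diameter at most $Cs$.

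Finally, (16) gives $G_t\le CG_{R-\eta}$ for $R-2\eta\le t\le R-\eta$. The interior supremum estimate on the middle sphere of this annulus, the maximum principle, and the interior gradient estimate yield
$$\|w\|_{C^1(B_{R-2\eta})}\le C\eta^{-n}G_{R-\eta}(w)^{1/2}.$$
The choice $s=c\eta^n\delta$ completes the proof. ∎

The next lemma passes to the HJB equation by repeated linearization. The accuracy improves superlinearly, so the last step dominates the cost.

**Lemma 5.** *Let $\varrho>0$ be a sufficiently small constant, and fix the restriction of the model to a ball $B_\varrho(z)$. For small $\delta$, the value functions of all models that satisfy Assumption 2 and have this restriction can be divided into at most $\exp(C\log^n(1/\delta))$ sets of diameter at most $\delta$ in $C^1(B_{\varrho/2}(z))$. The constant $C$ does not depend on the restriction.*

*Proof.* The rescaled functions $v(y)=V(z+\varrho y)/\varrho$ are uniformly bounded in $C^2(B_1)$ and satisfy
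$$\Delta v+\frac\varrho\nu H(z+\varrho y,\nabla v)=\frac{\varrho\bar J}\nu .$$
Divide them into at most $C\delta^{-2}$ sets, on each of which the right side varies by at most $\delta^2$. Fix a small constant $\delta_0$. By compactness, each of these sets can be divided into at most $C$ sets of diameter at most $\delta_0$ in $C^1(B_1)$.

Let $\delta_{i+1}=\delta_i^{3/2}$, and let $I$ be the first index with $\delta_I\le\delta$. For $0\le i<I$, define
$$\eta_i=\tfrac18(2/3)^{I-i},\qquad R_0=1,\qquad R_{i+1}=R_i-2\eta_i.$$
Then $R_I\ge\frac12$.

Suppose that one of the sets has diameter at most $\delta_i$ in $C^1(B_{R_i})$, where $i<I$. Fix a member $v_0$, and let $b=\frac\varrho\nu\nabla_pH(z+\varrho y,\nabla v_0)$. For small $\varrho$, $|b|\le b_0$. Since $H$ is quadratic in $p$ and $\delta<\delta_i$, each difference $w=v-v_0$ satisfies
$$|\Delta w+b^T\nabla w|\le C\delta_i^2 .$$

Write $w=w_1+w_2$, where $w_2$ has zero boundary values on $\partial B_{R_i}$ and the same image as $w$ under $\Delta+b^T\nabla$. The $W^{2,2n}$ estimate gives $\|w_2\|_{C^1}\le C\delta_i^2$. The function $w_1$ solves the homogeneous equation, and $|w_1|\le\delta_i$ by the maximum principle. Apply Lemma 4 to the functions $w_1/\delta_i$ with accuracy $\delta_i$. This divides the set into pieces whose diameter in $C^1(B_{R_{i+1}})$ is at most $C\delta_i^2\le\delta_{i+1}$, provided $\delta_0$ is small.

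Let $\mathcal L=\log(1/\delta_I)\le\frac32\log(1/\delta)$. Then $\log(1/\delta_i)=8\eta_i\mathcal L$ and $\eta_i\ge c/\mathcal L$. The logarithm of the final number of sets is at most
$$C\mathcal L+C\sum_{i<I}\eta_i^{1-n}\big((\eta_i\mathcal L)^n+\log^n(C\mathcal L)\big)\le C\mathcal L^n+C\mathcal L^{n-1}\log^n(C\mathcal L)\le C\mathcal L^n.$$
Undoing the scaling does not increase the $C^1$ diameters. ∎

### C. Memory Requirement

**Theorem 5.** *For the class in Assumption 2 and all sufficiently small $\epsilon$,*
$$M_\nu(\epsilon,r)\le C\log^n(1/\epsilon).$$
*If $m\ge n$, then also $M_\nu(\epsilon,r)\ge c\log^n(1/\epsilon)$.*

*Proof.* For the upper bound, take $\varrho\le r/2$ in Lemma 5. Cover the torus by finitely many balls $B_{\varrho/2}(z_i)$, with a subordinate smooth partition of unity $\psi_i$. For each possible restriction of the model to $B_\varrho(z_i)$, fix a numbered division as in Lemma 5, with $\delta=\sqrt\epsilon/\Lambda$, and one representative of each set. The word lists, for every $i$, the number of the set containing $V$.

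If $\psi_i(x)\ne0$, then $B_\varrho(z_i)\subset B_r(x)$. The controller can therefore recover the division and the indicated representative $V_i$. The feedback
$$u=-\tfrac12g^T\sum_i\psi_i\nabla V_i$$
is Lipschitz and satisfies $|u-u^*|\le\sqrt\epsilon$. By (15), it is $\epsilon$-optimal.

For the lower bound, let $f=0$ and $g=[I_n\ \ 0]$. Fix a smooth cutoff $\zeta$, supported in $B_{2/5}$ and equal to one on $B_{1/5}$. The harmonic polynomials $P$ of degree at most $d$ with $P(0)=0$ form a space of dimension $N\ge cd^{n-1}$. For small $P$, define
$$V_P=-4\nu\log(1+\zeta P),\qquad Q_P=1+4\nu^2\frac{\Delta(\zeta P)}{1+\zeta P}.$$
This is the Hopf-Cole substitution, and it solves the HJB equation with $\bar J=1$. All these models coincide on $B_{1/5}$, where $Q_P=1$.

For a path starting at zero, let $\tau$ be the smaller of one and its exit time from $B_{1/10}$. Define
$$\|P\|^2=\mathbb E\int_0^\tau|\nabla P(\sqrt{2\nu}\,W_t)|^2dt,$$
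with $\tau$ evaluated on the path $\sqrt{2\nu}\,W$. The occupation density of this stopped process is bounded below on $B_{1/20}$. Expanding $\nabla P$ in Legendre polynomials on a cube inside that ball gives a constant $K\ge2$, independent of $d$, such that
$$\|P\|_{C^3(B_1)}\le K^d\|P\|. \tag{17}$$

Let $d$ be the largest integer with $\epsilon\le K^{-23d}$. Take a maximal $K^{-11d}$-separated subset of $\{\|P\|\le K^{-10d}\}$. It has at least $K^{dN}$ elements. By (17), the corresponding models satisfy Assumption 2 when $d$ is large.

Suppose that two distinct elements $P,P'$ have the same word, and let $s=\|P-P'\|\ge K^{-11d}$. From $x_0=0$, their controls and states agree until $\tau$. Thus (15), with $T=1$, gives
$$\mathbb E\int_0^\tau|\nabla V_P(x)-\nabla V_{P'}(x)|^2dt\le16\epsilon. \tag{18}$$

For the model $P$, (15) and (17) also give $\mathbb E\int_0^1|u|^2dt\le CK^{-18d}$. The relative entropy of the law of $x$ on $[0,1]$, with respect to that of $\sqrt{2\nu}\,W$, is at most $\frac1{4\nu}\mathbb E\int_0^1|u|^2dt$ [20]. By Pinsker's inequality, these laws differ by at most $CK^{-9d}$ in total variation.

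The path functional $\int_0^\tau|\nabla(P-P')|^2dt$ takes values in $[0,K^{2d}s^2]$ and has mean $s^2$ under the Brownian law. Its mean under the law of $x$ is therefore at least $s^2/2$ for large $d$. Moreover, on $B_{1/10}$, (17) gives
$$|\nabla V_P-\nabla V_{P'}+4\nu\nabla(P-P')|\le CK^{-8d}s.$$
The left side of (18) is consequently at least $cs^2\ge cK^{-22d}$. For large $d$, this contradicts $\epsilon\le K^{-23d}$. All the words are therefore distinct, and $M_\nu(\epsilon,r)\ge dN\ge c\log^n(1/\epsilon)$. ∎

## VIII. Conclusion

Local model evaluation can replace part of a stored value function, and this paper determines how large that part is. For deterministic regulation under Assumption 1 with a fixed radius $r\le1/24$, the worst-case memory falls from order $\epsilon^{-n/2k}$ to order $\epsilon^{-(n-1)/2k}$. This order is attained with $n$ moving weights and, when resets are available, with a memory learned from local evaluations alone. No choice of StaF kernels removes the remaining exponential dependence on the dimension. For the noisy problems of Assumption 2, the required memory is polylogarithmic in $1/\epsilon$.

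Two questions remain open. When $n=2k+1$, the bounds that are uniform in $r$ differ by a factor $\log^2(1/\ell)$. In addition, no bound is given on the computation needed for encoding and decoding, or for the model selections in Section VI. Efficient procedures with the same memory requirements would be needed for real-time use.

## References

[1] R. Kamalapurkar, J. A. Rosenfeld, and W. E. Dixon, "Efficient model-based reinforcement learning for approximate online optimal control," arXiv:1502.02609, 2015.

[2] J. A. Rosenfeld, R. Kamalapurkar, and W. E. Dixon, "State following (StaF) kernel functions for function approximation," arXiv:1503.04854, 2015.

[3] K. G. Vamvoudakis and F. L. Lewis, "Online actor-critic algorithm to solve the continuous-time infinite horizon optimal control problem," *Automatica*, vol. 46, 2010.

[4] R. Kamalapurkar, P. Walters, and W. E. Dixon, "Model-based reinforcement learning for approximate optimal regulation," *Automatica*, vol. 64, 2016.

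[5] P. Deptula, J. A. Rosenfeld, R. Kamalapurkar, and W. E. Dixon, "Approximate dynamic programming: Combining regional and local state following approximations," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 29, 2018.

[6] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, vol. 14, 1959.

[7] F. Ancona, P. Cannarsa, and K. T. Nguyen, "Quantitative compactness estimates for Hamilton-Jacobi equations," arXiv:1403.4556, 2014.

[8] C.-S. Chow and J. N. Tsitsiklis, "The complexity of dynamic programming," *J. Complexity*, vol. 5, 1989.

[9] W. Kang and L. C. Wilcox, "Mitigating the curse of dimensionality: Sparse grid characteristics method for optimal feedback control and HJB equations," *Comput. Optim. Appl.*, vol. 68, 2017.

[10] V. Kostina and B. Hassibi, "Rate-cost tradeoffs in control," arXiv:1612.02126, 2016.

[11] T. Dean and S.-H. Lin, "Decomposition techniques for planning in stochastic domains," in *Proc. IJCAI*, 1995.

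[12] M. Hauskrecht, N. Meuleau, L. P. Kaelbling, T. Dean, and C. Boutilier, "Hierarchical solution of Markov decision processes using macro-actions," in *Proc. UAI*, 1998.

[13] R. I. Brafman and M. Tennenholtz, "R-max: A general polynomial time algorithm for near-optimal reinforcement learning," *J. Mach. Learn. Res.*, vol. 3, 2002.

[14] I. Babuška and R. Lipton, "Optimal local approximation spaces for generalized finite element methods with application to multiscale problems," *Multiscale Model. Simul.*, vol. 9, 2011.

[15] C. Ma, "A unified framework for multiscale spectral generalized FEMs and low-rank approximations to multiscale PDEs," arXiv:2311.08761, 2023.

[16] M. Hauck, C. Ma, and D. Peterseim, "Local approximation of A-harmonic functions and the super-localization conjecture," arXiv:2610.25230, 2026.

[17] T. H. Colding and W. P. Minicozzi II, "Weyl type bounds for harmonic functions," *Invent. Math.*, vol. 131, 1998.

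[18] P. Li and J. Wang, "Counting dimensions of L-harmonic functions," *Ann. of Math.*, vol. 152, 2000.

[19] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

[20] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. Henri Poincaré Probab. Stat.*, vol. 49, 2013.
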